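# The Price of the k-th Resource in Multi-Resource VNF Deployment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rounding the linear program (LP) for multi-resource VNF deployment at no extra cost requires spare capacity. We ask how this spare capacity can be divided among the $d$ resource types, and we determine the answer up to a universal constant. Rank the resources of each platform in any order, and measure each one in units of its largest demand. If the LP is feasible, some deployment of at most the LP cost overbooks the first resource by at most one unit and the $k$-th resource, of capacity $B$, by $O(H(k,B))$ units. The explicit function $H$ is always $O(\sqrt k)$, is $O(\log k/\log\log k)$ for $B=1$, and does not depend on $d$ or on the size of the cloud. A deterministic algorithm finds the deployment with polynomially many real arithmetic operations. Conversely, every overbooking vector that can be guaranteed on all LP-feasible instances dominates a constant multiple of such a ranked vector. We also show that the lexicographically smallest vector that can be guaranteed is exactly $(1,2,\dots,d)$.

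**Index Terms**—Network function virtualization, generalized assignment, bicriteria approximation, discrepancy

## 1 Introduction

A virtualized network function (VNF) consumes several resources at once, and both its demands and its price depend on the platform that hosts it. Zheng *et al.* [1] model this as the multi-resource VNF deployment problem (MVDP). Their offline algorithm pays at most the LP optimum and uses at most $d+1$ times each capacity. They suggest absorbing the excess by reserving resources in advance.

That algorithm sorts VNFs by an average function which weighs all resources equally, so every resource needs the same relative reserve. An operator rarely regards them as equal. Overbooked CPU slows a VNF down, while overbooked memory can terminate it. One would like to give memory the guarantee it would have if it were the only resource, and to let the less critical resources pay. This raises the question of this paper: *which vectors of reserves are sufficient?*

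The answer is expressed by one function. For an integer $k\ge1$ and a real $B\ge 1$, put

$$b=\min\{B,k\},\quad \ell=\ln\frac{ek}{b},\quad \theta^*=\ln\Big(1+\sqrt{\ell/b}\Big),\quad H(k,B)=\frac{\ell}{\theta^*}.\tag{1}$$

Up to absolute constant factors,

$$H(k,B)\asymp\begin{cases}\sqrt k, & B\ge k,\\ \sqrt{B\ln(ek/B)}, & \ln(ek)\le B\le k,\\ \ln(ek)\,/\,\ln\big(e\ln(ek)/B\big), & 1\le B\le \ln(ek).\end{cases}$$

We make three contributions. Throughout, the LP is assumed feasible and each resource is measured in units of its largest demand.

First, we prove a lower bound for arbitrary capacities. In any set of $k$ resource types, some resource, of capacity $B$ say, needs a reserve of $\Omega(H(k,B))$ (Theorem 1).

Second, we give an algorithm that meets this bound on all platforms and for all ranks at once, at no more than the LP cost (Theorems 2 and 3). Up to a constant, the $k$-th resource pays what it would pay if there were only $k$ resources, all like itself. The first resource keeps the Shmoys–Tardos guarantee of one unit exactly, however many resources follow it. In the multiplicative measure of [1], the factor is $2$ for the first resource and $O(\log k/\log\log k)$ for the $k$-th. The two bounds together describe all sufficient reserve vectors up to a universal constant (Theorem 4).

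Third, we determine the exact price of strict priorities. If the reserve of resource 1 is minimized, then that of resource 2, and so on, resource $k$ needs exactly $k$ units (Theorem 5). At unit capacities the last resource then suffers precisely the factor $d+1$ of [1]. Accepting constant-factor losses from the second resource onward therefore reduces $k$ to $O(\sqrt k)$.

Our lower bounds are integrality gaps, not NP-hardness results. The constants in Theorems 1, 3 and 4 are large, and we report no experiments.

## 2 Related Work

Write $\Delta_k$ for the reserve of resource $k$. For $d=1$, Shmoys and Tardos [2] achieve $\Delta_1=1$ at the LP cost. For general $d$, the rounding theorem of Karp *et al.* [3] gives $\Delta_k=d$. Linhares *et al.* [4, Theorem 9] achieve, at the LP cost, every integer vector with $\sum_k1/\Delta_k\le1$. Gölz and Yaghoubizade [5] drop constraints in a staggered order to obtain the profile $(1,2,\dots,d)$ for a covering problem in fair division. The algorithmic half of Theorem 5 adapts their idea using the counting argument of [4]. Our contribution there is the matching lower bound.

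Harris and Srinivasan [6] obtain Chernoff-type bounds that do not depend on the number of machines, including the uniform factor $O(\log d/\log\log d)$. We recover that order and do not claim it as new. Bansal [7] combines iterated rounding with concentration for additional constraints, but a union bound over all platforms brings back a dependence on their number. General methods for making a rounding cost-preserving appear in [8], [9].

The strongest tool for large capacities is the Komlós conjecture, recently proved and made algorithmic by Guo, Fang and Lu [10], [11]. Combined with digit-by-digit rounding [12], it yields every vector for which $\sum_k\Delta_k^{-2}$ is below a small constant. This condition excludes $\Delta_k=O(\sqrt k)$, for which the sum grows like $\log d$, and it excludes $\Delta_1=1$. Theorem 3 attains both together, and does not use the Komlós bound.

Errors that depend on the index of a constraint go back to Beck and Spencer [13]. For a single block of constraints, $O(\sqrt k)$ follows from partial coloring [14], [15]. The difficulty here is that many platforms share their variables and become integral at different speeds. We borrow three ideas:

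- Freezing endangered rows and avoiding directions of high curvature comes from [15], [16], [17].
- Moment generating functions serve as pessimistic estimators in [18].
- Their logarithmic form is the effective bandwidth of [19].

We combine these into a potential that each platform maintains on its own schedule, using only as many equations as it can afford. The instances in Theorem 1 are standard constructions for identical resources. We reduce mixed capacities to them.

## 3 An Optimization Framework

### 3.1 A Heterogeneous Cloud Model

We use the offline model of [1], with the VNFs of all flows collected in one set. There are $m$ platforms, $n$ VNFs and $d$ resources. Placing VNF $j$ on platform $i$ costs $c_{ij}$ and consumes $r^k_{ij}\ge0$ of resource $k$, whose capacity is $R_i^k>0$. Only *admissible* pairs $(i,j)$ may be used, and pairs with some $r^k_{ij}>R_i^k$ are never admissible. Each platform numbers its resources by importance, and different platforms may use different orders.

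**TABLE 1.** Notation

| Symbol | Meaning |
|---|---|
| $L_i^k(x)$ | The load $\sum_j r_{ij}^k x_{ij}$ |
| $\rho_i^k$ | A number in $(0,R_i^k]$ bounding all admissible demands $r^k_{ij}$ |
| $B_i^k$ | The normalized capacity $R_i^k/\rho_i^k\ge1$ |
| $n_i$ | The current number of fractional variables on platform $i$ |

### 3.2 Problem Formulation

The relaxation of MVDP, over the admissible pairs, is

$$\text{minimize } c\cdot x\quad\text{subject to}\quad \sum_i x_{ij}=1\ \ \forall j,\qquad L_i^k(x)\le R_i^k\ \ \forall i,k,\qquad x\ge0.\tag{2}$$

A *deployment* is a 0/1 vector satisfying the assignment equations.

Fix $B_1,\dots,B_d\ge1$. A *normalized instance* is one in which (2) is feasible, all admissible demands are at most 1, and every platform has capacities $B_1,\dots,B_d$. We call $\Delta\in\mathbb R_{\ge0}^d$ *achievable* if every normalized instance has a deployment $X$ of at most the LP cost with $L_i^q(X)\le B_q+\Delta_q$ for all $i,q$.

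To prove lower bounds, it suffices to give a fractional solution $\tilde x$ within the capacities and to bound the *excess* $L_i^q(X)-L_i^q(\tilde x)$. Indeed, we can add VNFs that have a single admissible platform until every fractional load equals its capacity. The excess then equals the overbooking.

### 3.3 Lower Bound Analysis

**Theorem 1.** *If $\Delta$ is achievable, then every set $K$ of $k\ge1$ resources contains a resource $q$ with $\Delta_q\ge10^{-5}H(k,B_q)$. This holds even when all costs are zero.*

**Proof.** Let $b_q=\min\{B_q,k\}$. For integers $g\ge1$, put $q\in K$ in class $g$ if $k4^{-g}<b_q\le k4^{1-g}$. Since $\sum_g2^{-g}=1$, some class $g$ has $k'\ge k2^{-g}$ members. Let $b$ be the least $b_q$ in that class. Then $k'\ge b\,2^{g-2}$.

Every member satisfies $b\le b_q\le4b$ and $g\le\ln(ek/b_q)\le3g$. By concavity of the logarithm,

$$H(k,B_q)\le6\phi,\qquad\text{where }\phi=\frac{g}{\ln(1+\sqrt{g/b})}.$$

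It is therefore enough to force an excess of $\phi/5120$, using at most $k'$ resources and fractional loads at most $b$. Unused resources receive zero demands.

*Case 1: $g>16b$.* Let $p=\lfloor b\rfloor$, $y=g/p>16$ and $s=\lfloor y/(2\log_2y)\rfloor\ge2$. Take $s$ platforms and $s^2p$ VNFs, each spread evenly over the platforms. For every set of $sp$ VNFs, use one resource in which exactly these VNFs have demand 1. Its fractional load is $p\le b$. The number of resources is at most

$$(es)^{sp}\le y^{sp}\le2^{g/2}\le k'.$$

In any deployment some platform receives at least $sp$ VNFs. Some resource then has excess

$$(s-1)p\ge\frac{(s+1)p}{3}\ge\frac{g}{6\log_2y}.$$

As $g/b\ge y/2\ge y^{3/4}$, we have $\phi\le8g/(3\ln y)$. The excess is thus at least $\phi/24$.

In the remaining cases $g\le16b$. Since $\ln(1+v)\ge0.4v$ on $[0,4]$, this gives $\phi\le2.5\sqrt{gb}$.

*Case 2: $g\le16b$ and $b\ge32$.* Let

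$$u=\min\{\lceil g/4\rceil,\lfloor b/32\rfloor\},\qquad w=\lfloor b/(32u)\rfloor,\qquad \nu=uw.$$

Then $u\ge g/1024$, $w\ge b/(64u)$ and $\nu16^u\le b2^{g-2}\le k'$.

A sum $Z$ of $w$ independent uniform signs has $\mathbb EZ^2=w$ and $\mathbb EZ^4\le3w^2$. The Paley–Zygmund inequality and symmetry give $\Pr[Z\ge\sqrt w/2]\ge3/32>1/16$. Splitting the coordinates into $u$ blocks shows that, for fixed $\chi\in\{\pm1\}^\nu$, a uniform $\varepsilon\in\{\pm1\}^\nu$ satisfies

$$\varepsilon\cdot\chi\ge u\sqrt w/2\tag{3}$$

with probability at least $16^{-u}$. Draw $k'$ independent vectors $\varepsilon$. The probability that some $\chi$ satisfies (3) for none of them is at most $2^\nu e^{-\nu}<1$. Fix a choice for which no such $\chi$ exists.

Take two platforms and $\nu$ VNFs, each split in half. For each chosen $\varepsilon$, use a resource in which VNF $j$ demands $(1+\varepsilon_j)/2$ on the first platform and $(1-\varepsilon_j)/2$ on the second. Fractional loads are at most $\nu/2\le b$.

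Encode a deployment by $\chi$, with $\chi_j=1$ for the first platform. The two excesses in resource $\varepsilon$ add up to $\varepsilon\cdot\chi/2$. By (3), some excess is at least

$$u\sqrt w/8\ge\sqrt{gb}/2048\ge\phi/5120.$$

*Case 3: $g\le16b$ and $b<32$.* Here $\phi<320$. One VNF of demand 1, split in half between two platforms, forces an excess of $1/2\ge\phi/640$. □

## 4 An Offline Approximation Algorithm

The algorithm moves the fractional solution toward an integral one in small steps. Each platform restricts the direction by at most $n_i/2$ linear equations, which always leaves room to move. While $n_i$ is large compared with $k$, resource $k$ is held exactly. Afterward it is controlled by a potential that belongs to its platform alone.

*Step 1. Solving and Normalizing.* Let $\tilde x$ be an optimal solution of (2), and set $x=\tilde x$. We call a pair (platform $i$, resource $k$) a *row*. When discussing one row, we write $a_j=r_{ij}^k/\rho_i^k\in[0,1]$ and $x_j=x_{ij}$, and we take $b,\ell,\theta^*,H$ from (1) with $B=B_i^k$. For $\theta>0$, the *effective load* of the row is

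$$M_\theta(x)=\frac1\theta\sum_j\ln\big(1+x_j(e^{\theta a_j}-1)\big).$$

*Step 2. Updating the Scales.* Platform $i$ has a *scale* $N_i\ge n_i$. Initially it is the least power of two that is at least $\max\{n,32d,64\}$. The platform is *busy* while $N_i\ge64$ and *retired* once $N_i=32$.

On a busy platform, row $k$ is *locked* if $k\le N_i/32$ and *monitored* otherwise. Thus all rows start locked. At scale $N$, a monitored row has a *tilt* $\theta=\theta(N)$, a *threshold* $\tau$ and a *weight* $W$, where

$$\theta(N)=\max\{\theta^*,N^{-1/2}\},\qquad W=\exp\Big(\frac{\theta\,(M_\theta(x)-\tau)}{128}\Big).\tag{4}$$

Whenever a busy platform has $n_i\le N_i/2$, we halve $N_i$. If the platform is still busy, we update its rows as follows.

- Each row that was already monitored takes its new tilt, together with the threshold that makes its weight one quarter of its previous value.
- Each newly monitored row takes $\tau=M_\theta(x)$, so that its weight is 1.

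We repeat this until every busy platform has $n_i>N_i/2$.

*Step 3. Moving the Solution.* A direction $h$ is supported on the fractional variables. For a monitored row $k$ of platform $i$, put

$$g_{kj}=\frac{e^{\theta a_j}-1}{1+x_j(e^{\theta a_j}-1)},\qquad S_k(h)=\sum_jg_{kj}h_{ij},\qquad Q_k(h)=\sum_jg_{kj}^2h_{ij}^2.$$

Each busy platform imposes the following homogeneous equations, where sums over $k$ run over its monitored rows.

- (E1) $a\cdot h=0$ for every locked row.
- (E2) $S_k(h)=0$ for every monitored row with $W_k\ge1$.
- (E3) $\sum_kW_kS_k(h)=0$.
- (E4) At most $n_i/8$ equations which imply $\sum_kW_k\big(S_k(h)^2-8Q_k(h)\big)\le0$. Lemma 2 supplies them.

A retired platform imposes $a\cdot h=0$ for its first row if $n_i\ge2$, and nothing otherwise. Finally, we require $c\cdot h=0$ and $\sum_ih_{ij}=0$ for every $j$.

Choose a solution with $\|h\|_2=\eta:=(n\ln(ed))^{-1/2}$ and $x\cdot h\ge0$. Replace $x$ by $x+\alpha h$, where $\alpha\le1$ is the largest value that keeps all variables in $[0,1]$. We call this a *move*.

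*Step 4. Rounding.* When all platforms have retired, apply the following theorem of Shmoys and Tardos [2] to the first resource of each platform. Given a fractional assignment with one resource per machine, one can find in polynomial time an integral assignment within its support, of no greater cost, that raises each load by at most the largest demand on that machine.

**Algorithm 1.** Ranked Rounding

1. Solve (2), and initialize $x$ and the scales.
2. Update the scales as in Step 2.
3. **If** some platform is busy, make one move as in Step 3 and return to line 2.
4. Round $x$ as in Step 4 and output the deployment $X$.

As an illustration, take a row with $k=10^4$ and $B\ge k$. It is locked down to scale $2^{19}$. It is monitored with tilt $\ln1.01$ at the five scales $2^{18},\dots,2^{14}$, and its tilt then grows by a factor of about $\sqrt2$ per scale. We will see that each scale costs $O(1/\theta)$. The total is therefore five terms of order $\sqrt k$ followed by a geometric series.

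We first establish three lemmas.

**Lemma 1.** *If at most $N$ variables of a row are fractional, then*

$$0\le M_\theta(x)-a\cdot x\le\min\Big\{\frac{\theta N}8,\ \frac{e^\theta-1-\theta}{\theta}\,a\cdot x\Big\}.$$

**Proof.** The $j$-th logarithm in $M_\theta$ equals $\ln\mathbb E e^{\theta a_jY}$ for a Bernoulli variable $Y$ of mean $x_j$. By Jensen's inequality it is at least $\theta a_jx_j$, with equality if $x_j$ is integral. By Hoeffding's lemma it is at most $\theta a_jx_j+\theta^2/8$. It is also at most $x_j(e^{\theta a_j}-1)\le x_ja_j(e^\theta-1)$. Summing over $j$ gives the claim. □

**Lemma 2.** *Equations as in (E4) exist and can be found with $O(dn_i^2+n_i^3)$ arithmetic operations.*

**Proof.** On the $n_i$ fractional coordinates, let $A=\sum_kW_kg_kg_k^{\mathsf T}$, and let $D$ be the diagonal part of $A$. The form in (E4) is $h^{\mathsf T}(A-8D)h$. Coordinates with $D_{jj}=0$ do not occur in it, so we discard them.

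The matrix $D^{-1/2}AD^{-1/2}$ is positive semidefinite with trace at most $n_i$. Hence at most $n_i/8$ of its eigenvalues exceed 8. By completing squares, write the form as a signed sum of squares of independent linear forms. Sylvester's law of inertia shows that at most $n_i/8$ signs are positive. Set the corresponding linear forms to zero. □

**Lemma 3.** *The direction in Step 3 always exists. Moreover, every busy platform satisfies the following at all times:*

- *(I1) each locked row has $a\cdot x=a\cdot\tilde x$;*
- *(I2) each monitored row has $W_k\le2$;*
- *(I3) $\sum_kW_k\le N_i/16$.*

**Proof.** The invariants hold initially. We check halvings, the existence of $h$, and moves in turn.

Suppose the scale drops from $2N$ to $N\ge64$. The old weights are divided by four, and at most $N/32$ rows enter with weight 1. The new total is at most $\frac14\cdot\frac{2N}{16}+\frac N{32}=\frac N{16}$. Thus all three invariants persist.

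Next let $F=\sum_in_i$. A VNF with a fractional variable has at least two of them, so there are at most $F/2$ nontrivial assignment equations. A retired platform imposes at most $n_i/2$ equations. A busy platform has $N_i<2n_i$ and $n_i>32$. By (I3), it imposes at most

$$\frac{N_i}{32}+\frac{N_i}{16}+1+\frac{n_i}8\le\frac{5n_i}{16}+1\le\frac{n_i}2-2$$

equations. At least one platform is busy. Including the cost equation, there are at most $F-1$ equations in $F$ unknowns, so a nonzero $h$ exists. We scale it and choose its sign as required.

Finally, consider a move. The equations are homogeneous, so we may rename $\alpha h$ as $h$. Then (E1) preserves (I1). Fix a monitored row and write $u_j=g_{kj}h_{ij}$. We have

$$0\le g_{kj}\le e^\theta-1\le\sqrt{\ln(ed)},$$

because $e^{\theta^*}-1=\sqrt{\ell/b}$ and $e^{1/8}-1<1$. The choice of $\eta$ therefore gives $\sum_j|u_j|\le1$, and hence $|S_k|\le1$ and $Q_k\le1$.

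The move changes $\theta M_\theta$ by $\sum_j\ln(1+u_j)$. Since $\ln(1+u)\le u-u^2/4$ for $-1<u\le1$, the weight is multiplied by at most $e^y$, where

$$y=\frac{S_k-Q_k/4}{t},\qquad t=128.$$

If $W_k\ge1$, then (E2) gives $y\le0$ and the weight does not grow. Otherwise the new weight is at most $e^{1/t}<2$. This proves (I2).

For (I3), use $e^y\le1+y+y^2$ and $y^2\le2S_k^2/t^2+Q_k/(8t)$ to obtain

$$e^y\le1+\frac{S_k}t+\frac2{t^2}\big(S_k^2-8Q_k\big).$$

Multiply by $W_k$ and sum over the monitored rows. By (E3) and (E4), the total weight does not increase. □

We now bound the running time. Arithmetic, comparisons, square roots, exponentials and logarithms of real numbers count as single operations.

**Theorem 2.** *Algorithm 1 makes at most $n^2\ln(ed)+mn$ moves, each using $O(m^3n^3+dmn^2)$ operations. Its total number of operations is polynomial in the input size.*

**Proof.** Since $x\cdot h\ge0$, the quantity $\|x\|_2^2$ never decreases. A move with $\alpha=1$ raises it by at least $\eta^2$. As $\|x\|_2^2\le n$, there are at most $n^2\ln(ed)$ such moves. Every other move makes a variable integral for good, which happens at most $mn$ times.

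A move requires Lemma 2 on each busy platform and one linear system in at most $mn$ unknowns. Each platform halves its scale $O(\log(2nd))$ times, at $O(dn)$ operations each. Steps 1 and 4 take polynomial time. □

We turn to the performance guarantee.

**Theorem 3.** *If (2) is feasible, Algorithm 1 outputs a deployment $X$ such that, for all platforms $i$ and ranks $k$,*

$$\begin{aligned}&\text{(R1)}\quad c\cdot X\le c\cdot\tilde x,\\ &\text{(R2)}\quad L_i^1(X)\le L_i^1(\tilde x)+\rho_i^1,\\ &\text{(R3)}\quad L_i^k(X)\le L_i^k(\tilde x)+2000\,H(k,B_i^k)\,\rho_i^k.\end{aligned}$$

**Proof.** Moves preserve the cost and Step 4 does not raise it, which gives (R1). Note also that a variable never changes once it is integral.

For (R2), the first row is locked while its platform is busy, and it is held afterward as long as $n_i\ge2$. Suppose $n_i\le1$ occurs before Step 4. At the first such moment the load is still $L_i^1(\tilde x)$, and only one variable can change later. Otherwise the load is still $L_i^1(\tilde x)$ when Step 4 begins. In both cases it rises by at most $\rho_i^1$.

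For (R3), fix a row. From $\theta^*\le\sqrt{\ell/b}$ we get $H\ge\sqrt{b\ell}\ge\sqrt b\ge1$. After retirement at most 32 variables of the platform change, so $a\cdot x$ rises by at most $32\le32H$. It remains to bound $a\cdot x$ at retirement. If the row is never monitored, (I1) does this. Otherwise we follow its threshold.

*The initial threshold.* The row is first monitored at a scale $N$ with $16k\le N<32k$. At this moment $a\cdot x=a\cdot\tilde x\le B$. Its tilt is $\theta^*$, because

$$\theta^*\ge\ln(1+k^{-1/2})\ge\frac{\ln2}{\sqrt k}\ge N^{-1/2}.$$

If $B\le k$, then $b=B$. Apply the second bound of Lemma 1 and the inequality $v-\ln(1+v)\le v^2/2$ with $v=\sqrt{\ell/b}$. This gives $\tau-a\cdot\tilde x\le\ell/(2\theta^*)=H/2$.

If $B>k$, then $\ell=1$ and $(\theta^*)^2\le1/k$. The first bound of Lemma 1 gives $\tau-a\cdot\tilde x\le4k\theta^*\le4H$. In both cases,

$$\tau\le a\cdot\tilde x+4H.\tag{5}$$

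*The cost of a halving.* Suppose the scale drops from $2N$ to $N\ge64$, and that $(\theta,\tau,W)$ becomes $(\theta',\tau',W/4)$. By (4),

$$\tau'-\tau=M_{\theta'}(x)-M_\theta(x)+\frac{128}\theta\ln W-\frac{128}{\theta'}\ln\frac W4.$$

We have $\theta'\ge\theta$, and $\ln(W/4)<0$ by (I2). The last two terms therefore add up to at most $128\ln4/\theta$.

If $\theta'=\theta$, the first two terms cancel. Otherwise $\theta'=N^{-1/2}$. Since $n_i\le N$, Lemma 1 then bounds their difference by $\theta'N/8=1/(8\theta')\le1/(8\theta)$. Consequently,

$$\tau'-\tau\le178/\theta(2N).\tag{6}$$

*The load at retirement.* Just before the platform retires, its scale is 64. Lemma 1 and (I2) give

$$a\cdot x\le M_\theta(x)\le\tau+\frac{128\ln2}{\theta(64)}.$$

Combining this with (5) and (6), we obtain

$$a\cdot x\le a\cdot\tilde x+4H+178\sum_N\frac1{\theta(N)},$$

where $N$ runs over the powers of two in $[64,32k)$.

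At most $6+\log_2(k/b)\le6\ell$ of these satisfy $N\ge b$. Each contributes at most $1/\theta^*$, for a total of at most $6H$. Those with $N<b$ contribute at most $\sqrt N$ each, for a total of at most $3.5\sqrt b\le3.5H$. The final excess is therefore at most

$$(4+178\cdot9.5+32)H<2000H,$$

which proves (R3). □

Choosing $\rho_i^k=R_i^k$ gives the multiplicative factors stated in the introduction. We can now answer the question posed there.

**Theorem 4.** *Fix capacities $B_1,\dots,B_d\ge1$. For $\lambda>0$, say that $\Delta$ is $\lambda$-ranked if some permutation $\pi$ of the resources satisfies*

$$\Delta_{\pi(k)}\ge\lambda\,H(k,B_{\pi(k)})\qquad\text{for all }k.$$

*Every $2000$-ranked vector is achievable, and every achievable vector is $10^{-5}$-ranked.*

**Proof.** For the first statement, apply Theorem 3 with the order $\pi$ and $\rho_i^k=1$. For the second, build $\pi$ backward. When $k$ resources remain, Theorem 1 provides one with $\Delta_q\ge10^{-5}H(k,B_q)$, and we set $\pi(k)=q$. □

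For example, suppose all capacities are at least $d$. Then, up to a constant factor, a vector is achievable exactly when its $k$-th smallest entry is at least $\sqrt k$ for every $k$.

## 5 An Algorithm for Strict Priorities

Theorem 3 is exact for the first resource and concedes a constant factor on the others. We now show what happens when nothing is conceded at any rank. For the current solution, let

$$\sigma_i=\sum_{j:\,0<x_{ij}<1}(1-x_{ij}).$$

**Algorithm 2.** Staggered Relaxation (after [4], [5])

1. Compute an optimal vertex $x$ of the current LP, initially (2), and fix its integral variables permanently.
2. **If** $x$ is integral, output it.
3. Delete each remaining capacity constraint $(i,k)$ with $\sigma_i\le k$, and return to line 1.

**Theorem 5.** *For all capacities $B_1,\dots,B_d\ge1$, the lexicographically smallest achievable vector is $(1,2,\dots,d)$. Algorithm 2 attains it in polynomial time.*

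**Proof.** We first analyze the algorithm. At a fractional vertex, the number of fractional variables minus the number of fractionally assigned VNFs equals $\sum_i\sigma_i$. So at least $\sum_i\sigma_i>0$ capacity constraints remain.

If line 3 deleted nothing, every remaining constraint $(i,k)$ would have $k<\sigma_i$. Fewer than $\sum_i\sigma_i$ constraints would then remain, a contradiction. Hence each round before the last deletes a constraint. The cost never increases. Once $(i,k)$ is deleted, its load can rise by at most $\sigma_i\le k$. Thus $(1,2,\dots,d)$ is achievable.

Conversely, suppose $\Delta$ is achievable and $\Delta_q\le q$ for all $q<k$. We show that $\Delta_k\ge k$. Take an integer $T\ge4^k$ and put $\delta_q=4^{q-1}/T$, so that

$$\frac1T+3\sum_{p<q}\delta_p=\delta_q.$$

Create $T$ *central* platforms and one *root* VNF. The root has demand 1 in resources $1,\dots,k$ and fraction $1/T$ on each central platform. For each central platform and each $q<k$, add a *helper* platform and two VNFs $u_q,v_q$. They are admissible only on these two platforms, with the following demands.

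- On the central platform, $u_q$ has demand 1 in resource $q$ and fraction $1-2\delta_q$.
- On the central platform, $v_q$ has demand 1 in resources $q+1,\dots,k$ and fraction $3\delta_q$.
- On the helper, both have demand 1 in resource 1 and take their remaining fractions.

All other demands are zero. The helper has fractional load $1-\delta_q$. A central platform has fractional load $1-\delta_q$ in resource $q<k$, and $\delta_k$ in resource $k$.

Consider a deployment that respects $\Delta$, and the central platform that receives the root. Placing both $u_q$ and $v_q$ on their helper would cause an excess of $1+\delta_q>\Delta_1$. So at least one of them is on the central platform.

We claim by induction on $q$ that $v_q$ is. Suppose $v_1,\dots,v_{q-1}$ are there. If $u_q$ were there too, resource $q$ would have load $q+1$ and excess $q+\delta_q>\Delta_q$. Hence $v_q$ is there.

The root and $v_1,\dots,v_{k-1}$ now give resource $k$ an excess of $k-\delta_k$. Letting $T\to\infty$ yields $\Delta_k\ge k$. □

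## 6 Conclusion

We characterized, up to a universal constant, the reserves that suffice to round the MVDP relaxation at no extra cost. They arise by ranking the resources and giving the $k$-th one $\Theta(H(k,B))$ units, and the first can keep the single-resource guarantee exactly. Under strict priorities the $k$-th resource needs exactly $k$ units. We leave open whether the same trade-off limits all polynomial-time algorithms on instances that have a feasible integral deployment.
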